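\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\let\b\mathbf
\let\bs\boldsymbol
\newcommand{\ep}{\mathbf{e}_{p}}
\newcommand{\ev}{\mathbf{e}_{v}}
\newcommand{\ec}{\mathbf{e}_{c}}
\newcommand{\eI}{\mathbf{e}_{I}}
\newcommand{\er}{\mathbf{e}_{r}}
\newcommand{\eO}{\mathbf{e}_{\Omega}}
\newcommand{\ez}{\mathbf{e}_{3}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Safe Landing under a CBF-Based Path Governor:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the landing theorem of Santos, Reis, Oliveira and Silvestre for a rocket-like vehicle whose descent along a vertical path is timed by an Exponential Control Barrier Function (ECBF). The theorem concerns closed-loop solutions that start strictly inside a smoothed glideslope cone, with the commanded thrust bounded away from zero and the attitude error at most the glideslope angle. Such a solution stays in the cone. If, moreover, the governor switches finitely often and the path parameter and its first three derivatives are bounded, then either the path is completed in finite time, with a terminal error equal to the tracking error, or the vehicle tends to the landing site, at rest and upright. The original proof first establishes the convergence of all the tracking errors. We do so only for the position error, and then recover the velocity and the attitude from the position by Taylor's formula. A single expression for the jerk provides both the bound needed in this step and the feasibility of the governor. No exceptional set of initial conditions arises, and a brief additional argument removes the boundedness hypothesis, the other hypotheses being kept.
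\end{abstract}

\section{Introduction}

A vehicle in powered descent has to come to rest, upright, at a prescribed point, while staying inside a cone that separates it from the terrain. Convex optimization can generate trajectories that respect this glideslope constraint \cite{Acikmese2007}. Proving that a feedback law respects it and also completes the landing is a separate matter, because the landing site lies on the boundary of the cone and the thrust can be steered only through the attitude.

Control barrier functions (CBFs) turn a state constraint into an inequality on the input \cite{Ames2017}. Their exponential and high-order versions \cite{Nguyen2016,Xiao2022} apply when the input acts on the constraint through several integrations, and barrier methods have been used for glideslope constraints in \cite{Arenas2026}. The inequality may also be imposed on the reference of a stabilized plant. For one such governor, convergence is proved in \cite{Nakano2026} with a Lyapunov function of the plant and the reference together.

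The work closest to ours is that of Santos, Reis, Oliveira and Silvestre \cite{Source}. Building on the model and the attitude loop of \cite{QuadRocket}, they combine a saturated path following law with an ECBF that acts on the fourth derivative of the path parameter. Their main result \cite[Theorem~2]{Source} gives conditions for a safe landing, and theirs is the only proof of it that we know. To establish feasibility, they write the closed loop as an input-affine system in $\mathbb{R}^{19}$ and compute a Lie derivative through its angular velocity equation. To establish landing, they apply Barbalat's lemma twice to obtain the convergence of the position, velocity, integral, attitude and angular velocity errors. They then find the limit of the commanded thrust direction, and discard the opposite limit of the attitude on the ground that it attracts a set of measure zero.

Our proof is shorter in two places. First, the convergence analysis stops at the position. A convergent position with bounded jerk has vanishing velocity and acceleration, and a vehicle with vanishing acceleration must point its thrust against gravity. Hence, the other errors only have to be bounded, and neither the limit of the commanded direction nor a statement about null sets is needed. Second, the feedforward term of the attitude law turns the actual and the commanded directions together. This gives the relevant part of the jerk by one application of the product rule, and feasibility follows without computing the input vector field of the closed loop. The contributions are the following.
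\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item A proof of all the assertions of \cite[Theorem~2]{Source} under its original hypotheses, in which the attitude limit holds for every solution satisfying them (Theorem~\ref{thm:main}).
\item A proof that the boundedness of the path parameter and its derivatives can be dropped when the other hypotheses, including finite switching, are kept (Proposition~\ref{prop:unbounded}).
\end{enumerate}

Several ingredients are borrowed, and all of them are derived below. The error equations, the Lyapunov function, the final estimate on the sign of the governor's gain, and the distinction between an eventually active and an eventually inactive governor come from \cite{Source}. Lemma~\ref{lem:chain} is the usual ECBF argument \cite{Nguyen2016}. Lemma~\ref{lem:taylor} is a classical result of Hadamard--Littlewood type \cite{Redheffer1979}, and is a relative of Barbalat's lemma \cite{Farkas2016}. The response of a stable filter to a square-integrable input is textbook material \cite{Desoer1975}, and reading the attitude from the acceleration is familiar from differential flatness \cite{Mellinger2011}.

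\subsection{Notation}
Vectors are set in bold, $\b{x}\cdot\b{y}$ and $\b{x}\times\b{y}$ are the inner and cross products, and $\|\cdot\|$ is the Euclidean norm. The unit vector $\ez$ points downward. For a unit vector $\b{n}$, we write $\bs\Pi_{\b{n}}\b{x}\coloneqq\b{x}-(\b{n}\cdot\b{x})\b{n}$. For $s>0$, let
\begin{equation}
\Phi(\b{x},s)\coloneqq s\Big(\sqrt{\|\b{x}\|^2+s^2}-s\Big)\,,\qquad
\bs\sigma(\b{x},s)\coloneqq\nabla_{\b{x}}\Phi(\b{x},s)=\frac{s\,\b{x}}{\sqrt{\|\b{x}\|^2+s^2}}\,.
\end{equation}

\section{Problem Formulation and Preliminaries}

This section recalls the closed loop of \cite{Source}, with the origin moved to the landing site. Our symbols $\b{p},\b{v},\b{r},\b{d},\bs\Omega,\bar u,\bs\tau,\theta$ stand for $\b{p}_\delta-\b{p}_L$, $\b{v}_\delta$, $\b{r}_3$, $\b{r}_{3d}$, $\bs\Omega_{12}$, $\overline{u_3}$, $\bs\Gamma_u/j_\perp$, $\theta_\mathrm{gs}$ in that paper.

\subsection{Control-oriented model and glideslope constraint}

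The position $\b{p}$ and velocity $\b{v}$ of the control point, the unit vector $\b{r}$ along the longitudinal axis, and the transverse angular velocity $\bs\Omega\perp\b{r}$ obey
\begin{equation}\label{eq:model}
\dot{\b{p}}=\b{v}\,,\qquad \dot{\b{v}}=g\ez+\bar u\,\b{r}\,,\qquad \dot{\b{r}}=\bs\Omega\times\b{r}\,,\qquad \dot{\bs\Omega}=\bs\tau\,,
\end{equation}
where $g>0$ is constant and the inputs $\bar u\in\mathbb{R}$ and $\bs\tau\perp\b{r}$ are produced by the thrust vector. Given $\theta\in(0,\pi/2)$ and $\epsilon>0$, the safe set is $\mathcal{S}\coloneqq\{\b{p}:c(\b{p})\geq0\}$, where
\begin{equation}
c(\b{p})\coloneqq-\sin\theta\;\ez\cdot\b{p}-\cos\theta\Big(\sqrt{\|\bs\Pi_{\ez}\b{p}\|^2+\epsilon^2}-\epsilon\Big)\,.
\end{equation}
Its gradient depends only on the horizontal position:
\begin{equation}\label{eq:grad}
\nabla c=-\sin\theta\;\ez-\cos\theta\;\b{q}\,,\qquad
\b{q}\coloneqq\frac{\bs\Pi_{\ez}\b{p}}{\sqrt{\|\bs\Pi_{\ez}\b{p}\|^2+\epsilon^2}}\,,\qquad\|\b{q}\|<1\,.
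\end{equation}

\subsection{Nominal path and path following law}

The vehicle starts at altitude $h_0>0$ with altitude rate $\dot h_0<0$. The desired position is $-h\ez$, where
\begin{equation}\label{eq:path}
h(t)\coloneqq h_\mathrm{d}(\gamma(t))\,,\qquad h_\mathrm{d}(\gamma)\coloneqq h_0(1-\gamma/\gamma_f)^2\,,\qquad\gamma_f\coloneqq2h_0/|\dot h_0|\,,
\end{equation}
and $(\gamma,\dot\gamma,\ddot\gamma,\gamma^{(3)})=(0,1,0,0)$ at $t=0$. The tracking errors are $\ep\coloneqq\b{p}+h\ez$ and $\ev\coloneqq\b{v}+\dot h\ez$, so the barrier function $B\coloneqq c(\b{p})$ satisfies
\begin{equation}\label{eq:split}
B=c(\ep)+h\sin\theta\,.
\end{equation}

All the gains and saturation levels below are positive constants. Let $\ec\coloneqq k_1(\ep+\beta\ev)$, and let $\eI$ be an integral state with $\dot{\b{e}}_I=\b{w}\coloneqq\beta\bs\sigma(\ec,s_1)+\ev$. With the abbreviations $\bs\sigma_1\coloneqq\bs\sigma(\ec,s_1)$, $\bs\sigma_2\coloneqq\bs\sigma(\eI,s_2)$ and $\bs\sigma_3\coloneqq\bs\sigma(\b{w},s_3)$, the commanded thrust acceleration is $-\bs\xi$, where
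\begin{equation}\label{eq:xi}
\bs\xi\coloneqq(g+\ddot h)\ez+\bs\zeta\,,\qquad\bs\zeta\coloneqq\bs\sigma_1+k_I\bs\sigma_2+k_2\bs\sigma_3\,.
\end{equation}
Put $\b{d}\coloneqq\bs\xi/\|\bs\xi\|$, $\chi\coloneqq\b{d}\cdot\b{r}$ and $\er\coloneqq\b{d}\times\b{r}$. The angular velocity command, its feedback part and its error are
\begin{equation}\label{eq:command}
\bs\Omega_c\coloneqq\bs\Pi_{\b{r}}(\b{d}\times\dot{\b{d}})+\bs\omega\,,\qquad
\bs\omega\coloneqq\frac{\|\bs\xi\|\,\b{r}\times\b{w}-k_r\er}{h_r}\,,\qquad
\eO\coloneqq\bs\Omega-\bs\Omega_c\,,
\end{equation}
all orthogonal to $\b{r}$. The control law is
\begin{equation}\label{eq:law}
\bar u=-\chi\|\bs\xi\|\,,\qquad\bs\tau=\bs\Pi_{\b{r}}\dot{\bs\Omega}_c-\frac{k_\Omega\eO+h_r\er}{h_\Omega}\,.
\end{equation}

\subsection{ECBF path governor}\label{sec:governor}

The closed-loop state is $(\b{p},\b{v},\b{r},\bs\Omega,\eI,\gamma,\dot\gamma,\ddot\gamma,\gamma^{(3)})$, and the remaining input is $\nu\coloneqq\gamma^{(4)}$. Its nominal value is
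\begin{equation}\label{eq:nominal}
\nu_\mathrm{nom}\coloneqq-k_{\gamma_1}(\dot\gamma-1)-k_{\gamma_2}\ddot\gamma-k_{\gamma_3}\gamma^{(3)}\,,
\end{equation}
where $\lambda^3+k_{\gamma_3}\lambda^2+k_{\gamma_2}\lambda+k_{\gamma_1}$ is Hurwitz. Given $a_i>1$ and $b_i>0$, set $\psi_0\coloneqq B$ and, for $i=1,\ldots,4$,
\begin{equation}\label{eq:psi}
\psi_i\coloneqq\dot\psi_{i-1}+\alpha_i\psi_{i-1}\,,\qquad
\alpha_i\coloneqq\max\Big\{-a_i\frac{\dot\psi_{i-1}(0)}{\psi_{i-1}(0)},\;b_i\Big\}\,,
\end{equation}
with $\nu=\nu_\mathrm{nom}(0)$ in the definition of $\alpha_4$. The numbers $-\alpha_i$ are the poles selected by \cite[Algorithm~1]{Source}, and $\psi_4\geq0$ is the ECBF condition. If $\nu_\mathrm{nom}$ satisfies this condition, the governor is \emph{inactive} and applies $\nu=\nu_\mathrm{nom}$. Otherwise, it is \emph{active} and applies the value of $\nu$ for which $\psi_4=0$. This is the closed-form rule \cite[Eq.~(22)]{Source}. That it is well defined is part of what has to be proved.

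\subsection{Problem statement}

The control is switched off at the first time $T_f$ at which $\gamma=\gamma_f$, with $T_f\coloneqq\infty$ if there is none. As in \cite{Source}, we consider a closed-loop solution on $[0,T_f)$, whose state is continuous up to $T_f$ when this time is finite, and which satisfies the following assumption.

\begin{assump}\label{ass:main}
$B(0)>0$, and there is $\xi_{\min}>0$ such that $\|\bs\xi\|\geq\xi_{\min}$ and $\chi\geq\cos\theta$ on $[0,T_f)$.
\end{assump}

The task is to show that this solution stays in $\mathcal{S}$ and, if the governor switches finitely often, to determine how it ends. Section~\ref{sec:general} gives the two general facts that we use, and Section~\ref{sec:application} applies them to the vehicle.

\section{Positivity and Decay of Signals}\label{sec:general}

\begin{lemma}[\cite{Nguyen2016}]\label{lem:chain}
Let $\psi_0$ be of class $\mathcal{C}^\rho$ on $[0,T)$, and let $\psi_i=\dot\psi_{i-1}+\alpha_i\psi_{i-1}$ for $1\leq i\leq\rho$, with constants $\alpha_i$. If $\psi_i(0)\geq0$ for $i<\rho$ and $\psi_\rho\geq0$ on $[0,T)$, then $\psi_0\geq0$ on $[0,T)$.
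\end{lemma}
\begin{proof}
If $\psi_i\geq0$, then $e^{\alpha_it}\psi_{i-1}$ is nondecreasing, so $\psi_{i-1}\geq0$. Apply this for $i=\rho,\ldots,1$.
\end{proof}

\begin{lemma}[see \cite{Redheffer1979}]\label{lem:taylor}
Let $\b{x}$ be of class $\mathcal{C}^3$ on $[0,\infty)$, with $\|\b{x}^{(3)}\|\leq M$. If $\b{x}\to\b{0}$ as $t\to\infty$, then $\dot{\b{x}}\to\b{0}$ and $\ddot{\b{x}}\to\b{0}$.
\end{lemma}
\begin{proof}
For $0<s\leq t$, Taylor's formula shows that the vectors
\[
\b{x}(t+s)-\b{x}(t-s)-2s\,\dot{\b{x}}(t)\qquad\text{and}\qquad\b{x}(t+s)+\b{x}(t-s)-2\b{x}(t)-s^2\ddot{\b{x}}(t)
\]
have norm at most $Ms^3/3$. Hence, $\limsup\|\dot{\b{x}}\|\leq Ms^2/6$ and $\limsup\|\ddot{\b{x}}\|\leq Ms/3$ for every $s>0$.
\end{proof}

\section{Application to the Landing Problem}\label{sec:application}

Substituting \eqref{eq:command} and \eqref{eq:law} into \eqref{eq:model} gives
\begin{subequations}\label{eq:closed}
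\begin{align}
\ddot{\b{p}}&=g\ez-\chi\|\bs\xi\|\,\b{r}\,,&
\dot{\b{e}}_v&=\bs\Pi_{\b{r}}\bs\xi-\bs\zeta\,,\label{eq:closed_a}\\
\dot{\b{r}}&=(\b{d}\times\dot{\b{d}}+\bs\omega+\eO)\times\b{r}\,,&
\dot{\b{e}}_\Omega&=-\frac{k_\Omega\eO+h_r\er}{h_\Omega}-(\dot{\b{r}}\cdot\eO)\,\b{r}\,,\label{eq:closed_b}
\end{align}
\end{subequations}
where the component of $\dot{\b{e}}_\Omega$ along $\b{r}$ is found by differentiating $\b{r}\cdot\eO=0$. Since $\dot{\b{d}}=(\b{d}\times\dot{\b{d}})\times\b{d}$, the term $\b{d}\times\dot{\b{d}}$ turns $\b{r}$ and $\b{d}$ together and does not affect the angle between them. Therefore,
\begin{equation}\label{eq:chi}
\dot\chi=\b{d}\cdot\big((\bs\omega+\eO)\times\b{r}\big)=-(\bs\omega+\eO)\cdot\er\,.
\end{equation}

\subsection{Convergence of the position error}

We use the Lyapunov function of \cite{Source}, but retain only one of its four dissipation terms.

\begin{prop}\label{prop:position}
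Let $\gamma$ be of class $\mathcal{C}^4$ and $\bs\xi\neq\b{0}$ on $[0,T_f)$. Then, $\ep,\ev,\eI,\eO$ are bounded. If $T_f=\infty$, then $\ep\to\b{0}$.
\end{prop}
\begin{proof}
Let $V\coloneqq V_\mathrm{t}+V_\mathrm{a}$, with translational and attitude parts
\[
V_\mathrm{t}\coloneqq\frac{\Phi(\ec,s_1)}{k_1}+\frac{\|\ev\|^2}{2}+k_I\Phi(\eI,s_2)\,,\qquad
V_\mathrm{a}\coloneqq h_r(1-\chi)+\frac{h_\Omega}{2}\|\eO\|^2\,.
\]
By \eqref{eq:closed}, \eqref{eq:chi} and the identity $(\b{r}\times\b{w})\cdot(\bs\xi\times\b{r})=-\b{w}\cdot\bs\Pi_{\b{r}}\bs\xi$,
\begin{align*}
\dot V_\mathrm{t}&=\bs\sigma_1\cdot\ev+\b{w}\cdot(\dot{\b{e}}_v+k_I\bs\sigma_2)=-\beta\|\bs\sigma_1\|^2-k_2\,\b{w}\cdot\bs\sigma_3+\b{w}\cdot\bs\Pi_{\b{r}}\bs\xi\,,\\
\dot V_\mathrm{a}&=h_r\,\bs\omega\cdot\er-k_\Omega\|\eO\|^2=-k_r\|\er\|^2-k_\Omega\|\eO\|^2-\b{w}\cdot\bs\Pi_{\b{r}}\bs\xi\,.
\end{align*}
Thus, $\dot V\leq-\beta\|\bs\sigma_1\|^2$. The inequality $V\leq V(0)$ bounds $\ec,\ev,\eI,\eO$, and hence $\ep$. If $T_f=\infty$, then $\bs\sigma_1$ is square integrable, and so is $\ec$, because $\ec$ is bounded. Solving $\beta\dot{\b{e}}_p+\ep=\ec/k_1$ on $[t/2,t]$ and using the Cauchy--Schwarz inequality, we get
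\[
\|\ep(t)\|\leq e^{-t/(2\beta)}\|\ep(t/2)\|+\frac{1}{k_1\sqrt{2\beta}}\Big(\int_{t/2}^\infty\|\ec\|^2\Big)^{1/2}\longrightarrow0\,.\qedhere
\]
\end{proof}

\subsection{The jerk of the control point}

Let $\b{y}\coloneqq(\ep,\ev,\eI,\eO,\b{r},\bs\xi)$. We write $X\simeq Y$ when, along the closed loop, $X-Y$ is a smooth function of $\b{y}$ alone on the set $\{\bs\xi\neq\b{0}\}$. Such terms never have to be computed.

\begin{lemma}\label{lem:jerk}
Wherever $\bs\xi\neq\b{0}$,
\begin{equation}\label{eq:jerk}
\b{p}^{(3)}\simeq-\chi\,(\chi\ez+\er\times\ez)\,h^{(3)}\,,\qquad B^{(3)}\simeq\kappa\,h^{(3)}\,,
\end{equation}
where $\kappa$ is a smooth function of $\b{y}$ that is positive when $\chi\geq\cos\theta$. Moreover, $B,\ldots,B^{(3)}$ are smooth functions of the closed-loop state, and $B^{(4)}$ is the sum of such a function and $\kappa\,h_\mathrm{d}'(\gamma)\,\nu$.
\end{lemma}
\begin{proof}
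The derivatives $\dot{\b{e}}_p=\ev$, $\dot{\b{e}}_I=\b{w}$, $\dot{\b{e}}_v$ and $\dot\chi$ are smooth functions of $\b{y}$, by \eqref{eq:closed_a} and \eqref{eq:chi}. Hence, so is $\dot{\bs\zeta}$, and $\dot{\bs\xi}\simeq h^{(3)}\ez$. The derivative of $\|\bs\xi\|$ is $\b{d}\cdot\dot{\bs\xi}$, while $\|\bs\xi\|\,\dot{\b{r}}\simeq(\b{d}\times\dot{\bs\xi})\times\b{r}$ by \eqref{eq:closed_b}. The product rule, applied to $\ddot{\b{p}}$ in \eqref{eq:closed_a}, then gives
\[
\b{p}^{(3)}\simeq-\chi\big[(\b{d}\cdot\ez)\,\b{r}+(\b{d}\times\ez)\times\b{r}\big]h^{(3)}=-\chi\,(\chi\ez+\er\times\ez)\,h^{(3)}\,,
\]
where the triple products were expanded in the last step. By \eqref{eq:split} and \eqref{eq:grad}, $B^{(3)}\simeq\nabla c\cdot\ep^{(3)}+h^{(3)}\sin\theta=\nabla c\cdot\b{p}^{(3)}$, the gradient being the same at $\ep$ and at $\b{p}$. This proves \eqref{eq:jerk} with
\[
\kappa\coloneqq\chi\big[\chi\sin\theta+\cos\theta\;\b{q}\cdot(\er\times\ez)\big]\,.
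\]
If $\chi\geq\cos\theta$, then $\|\er\|\leq\sin\theta$, so $\kappa\geq\sin\theta\cos^2\theta\,(1-\|\b{q}\|)>0$.

Finally, $\b{y}$ and $h,\ldots,h^{(3)}$ are smooth functions of the state, and therefore so are $B,\ldots,B^{(3)}$. The same holds for $\dot{\b{y}}$, by \eqref{eq:closed} and $\dot{\bs\xi}\simeq h^{(3)}\ez$. Thus, when $B^{(3)}$ is differentiated, $\nu$ appears only in $\kappa h^{(4)}$, and its coefficient in $h^{(4)}$ is $h_\mathrm{d}'(\gamma)$.
\end{proof}

\subsection{Safety and landing}

\begin{theorem}[{\cite[Theorem~2]{Source}}]\label{thm:main}
Consider a solution of \eqref{eq:model}, with the path \eqref{eq:path}, the law \eqref{eq:law} and the governor of Section~\ref{sec:governor}, that satisfies Assumption~\ref{ass:main}.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item The governor is well defined on $[0,T_f)$ and changes $\nu_\mathrm{nom}$ only when this value violates the ECBF condition. Moreover, $\b{p}(t)\in\mathcal{S}$ for every finite $t\in[0,T_f]$.
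\item If $T_f<\infty$, then $\b{p}(T_f)=\ep(T_f)$ and $\b{v}(T_f)=\ev(T_f)$.
\item Suppose also that the governor switches finitely many times and that $\gamma,\dot\gamma,\ddot\gamma,\gamma^{(3)}$ are bounded. Then, either $T_f<\infty$, or $\gamma\to\gamma_f$, $\b{p}\to\b{0}$, $\b{v}\to\b{0}$ and $\b{r}\to\ez$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $1\leq i\leq3$, if $\psi_{i-1}(0)>0$, then \eqref{eq:psi} gives $\psi_i(0)\geq\alpha_i(1-1/a_i)\psi_{i-1}(0)>0$. As $\psi_0(0)>0$, all the $\alpha_i$ are well defined and $\psi_0,\ldots,\psi_3$ are initially positive. On $[0,T_f)$, we have $\gamma<\gamma_f$, so Lemma~\ref{lem:jerk} shows that $\psi_4$ is affine in $\nu$ with slope $\kappa h_\mathrm{d}'(\gamma)<0$. The governor therefore applies the smaller of $\nu_\mathrm{nom}$ and the root of $\psi_4$. This input is continuous, equals $\nu_\mathrm{nom}$ whenever the latter is admissible, and ensures $\psi_4\geq0$. Lemma~\ref{lem:chain} gives $B\geq0$ on $[0,T_f)$, and continuity extends this to a finite $T_f$.

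(ii) Both $h_\mathrm{d}$ and $h_\mathrm{d}'$ vanish at $\gamma_f$, so $h(T_f)=\dot h(T_f)=0$.

(iii) Let $T_f=\infty$. If the governor were eventually inactive, the stable linear equation $\gamma^{(4)}=\nu_\mathrm{nom}$ would give $\dot\gamma\to1$, which is incompatible with $\gamma<\gamma_f$. Hence, it is eventually active. From then on, $B$ solves the stable linear equation $\psi_4=0$, so $B,\ldots,B^{(3)}\to0$. Since $\ep\to\b{0}$ by Proposition~\ref{prop:position} and $c(\b{0})=0$, \eqref{eq:split} yields $h\to0$. Consequently, $\gamma\to\gamma_f$ and $\b{p}=\ep-h\ez\to\b{0}$.

The bounds on $\gamma,\ldots,\gamma^{(3)}$ imply, by \eqref{eq:path} and \eqref{eq:xi}, that $\bs\xi$ and $h^{(3)}$ are bounded. By Proposition~\ref{prop:position} and $\|\bs\xi\|\geq\xi_{\min}$, the vector $\b{y}$ then stays in a compact subset of $\{\bs\xi\neq\b{0}\}$, so $\b{p}^{(3)}$ is bounded by \eqref{eq:jerk}. Lemma~\ref{lem:taylor} now gives $\b{v}\to\b{0}$ and $\ddot{\b{p}}\to\b{0}$. Finally, since $\chi\|\bs\xi\|>0$, \eqref{eq:closed_a} gives
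\[
\b{r}=\frac{g\ez-\ddot{\b{p}}}{\|g\ez-\ddot{\b{p}}\|}\longrightarrow\ez\,.\qedhere
\]
\end{proof}

\begin{remark}[Attitude limit]
In \cite{Source}, the limit $\b{r}\to\ez$ is asserted for almost every initial condition. The qualifier is inherited from a tracking result that does not assume $\chi\geq\cos\theta$, and this inequality would remove it from the original argument as well. That tracking result, which applies to general paths, is neither used nor reproved here.
\end{remark}

The second relation in \eqref{eq:jerk} can also be solved for $h^{(3)}$. An active governor thereby supplies the bounds that were assumed in part (iii).

\begin{prop}\label{prop:unbounded}
Consider a closed-loop solution on $[0,\infty)$ with $T_f=\infty$ that satisfies Assumption~\ref{ass:main}. If the governor switches finitely many times, then $\gamma\to\gamma_f$, $\b{p}\to\b{0}$, $\b{v}\to\b{0}$ and $\b{r}\to\ez$, with no boundedness hypothesis on $\gamma$ or its derivatives.
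\end{prop}
\begin{proof}
See Appendix~\ref{app:unbounded}.
\end{proof}

\section{Conclusions}

The landing theorem of \cite{Source} was derived from one dissipation inequality, one expression for the jerk, and two elementary facts about signals. Among the tracking errors, only the position error had to be shown to converge, since the velocity and the attitude are determined by the derivatives of the position. The same expression for the jerk established the feasibility of the governor and made the boundedness hypothesis on the path parameter unnecessary. The results concern the control-oriented model and the vertical path. They still rely on the lower bound on the commanded thrust, on the attitude condition and, for convergence, on finite switching. Conditions on the gains that guarantee finite switching are left for future work.

\appendix

\section{Proof of Proposition~\ref{prop:unbounded}}\label{app:unbounded}

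The first paragraph of the proof of Theorem~\ref{thm:main}(iii) does not use the boundedness hypothesis. It gives $B,\ldots,B^{(3)}\to0$, $\gamma\to\gamma_f$ and $\b{p}\to\b{0}$, so that $\nabla c\to-\sin\theta\,\ez$. The second paragraph uses that hypothesis only to bound $\bs\xi$ and $h^{(3)}$, which we now do directly.

Differentiating \eqref{eq:split} twice and using \eqref{eq:closed_a}, we obtain
\[
\ddot B=\nabla c\cdot\big(g\ez-\chi\|\bs\xi\|\,\b{r}\big)+\ev\cdot\nabla^2c(\ep)\,\ev\,.
\]
Since $\ddot B$, $\ep$ and $\ev$ are bounded and $\chi\geq\cos\theta$, the product $\|\bs\xi\|\,\nabla c\cdot\b{r}$ is bounded. Suppose that $\|\bs\xi\|\to\infty$ along a sequence $t_n\to\infty$. Along this sequence, $\nabla c\cdot\b{r}\to0$, and hence $\ez\cdot\b{r}\to0$. Also, $\bs\Pi_{\ez}\b{d}=\bs\Pi_{\ez}\bs\zeta/\|\bs\xi\|\to\b{0}$, because $\bs\zeta$ is bounded. It follows that
\[
\chi=(\b{d}\cdot\ez)(\ez\cdot\b{r})+(\bs\Pi_{\ez}\b{d})\cdot\b{r}\longrightarrow0\,,
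\]
which contradicts $\chi\geq\cos\theta>0$. Therefore, $\bs\xi$ is bounded, and $\b{y}$ stays in a compact set on which $\|\bs\xi\|\geq\xi_{\min}$ and $\chi\geq\cos\theta$. On this set, $\kappa$ has a positive minimum and, by \eqref{eq:jerk}, $B^{(3)}-\kappa h^{(3)}$ is bounded. As $B^{(3)}$ is bounded, so is $h^{(3)}$. \qed

\end{document}
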